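# Stability of Laplacian Networks from a Phase Margin: An Elementary Proof of the Gain–Phase Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the stability criterion of Kastendiek, Niehues, and Hellmann for linear networks with stable nodes and semi-stable, matrix-valued edge weights, all with proper rational transfers. One numerical-range inequality and the continuity of polynomial roots suffice. No Nyquist criterion, multiplier theorem, or analysis of pole orders is used, and the constant-rank assumption disappears. At poles on the imaginary axis, we read the strict phase condition as requiring that its margin does not tend to zero. An example shows that this cannot be dropped. Directed edges are treated orthogonal to the zero modes when, as in the original work, the node dynamics commute with the projection onto these modes. We also reprove the estimates for the Asymmetry Rayleigh Ratio. One of them fails on some irregular graphs, and we replace it by a simpler bound that improves on it for regular graphs.

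***Introduction—*** Stability conditions for a large network are most useful when they can be checked one node and one edge at a time. The master stability function [1] separates dynamics from topology, but needs identical nodes. Matrix phases [2,3] allow for heterogeneous components. Kastendiek, Niehues, and Hellmann [4] used them to obtain a criterion for adaptive, matrix-weighted Laplacian coupling, which limits the phases of nodes and edges at low frequencies and their gains at high frequencies. Directed edges enter through their Asymmetry Rayleigh Ratio.

The derivation in [4] reduces the criterion, through the block-structure results of [5,6], to the mixed gain–phase theorem of Zhao, Chen, and Qiu [7]. Most of the work lies in that theorem. Its proof shows that poles on the imaginary axis are simple, constructs a frequency-dependent multiplier, and invokes two further stability theorems. A cancellation and determinant argument then deals with the poles.

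Nyquist arguments are available for stable subsystems [8,9], but adaptive edges often contain integrators. The semi-stable theory of [10] uses a different notion of phase and assumes full rank, which Laplacians lack.

In this paper, we prove the criterion directly. We use a lower bound on $I+\tau LT$, where $T$ describes the nodes and $L$ the coupling, that depends neither on $\tau\ge0$ nor on the size of $L$. Independence of $\tau$ lets us switch on the coupling without creating an unstable mode. Independence of the size of $L$ settles the poles on the axis, with no information about their order, rank, or residues.

The ingredients have precedents. Scaling the loop gain is a classical device, see [11]. The inequality is a quantitative form of the numerical-range inclusion for the spectrum of a product [12, Sec. 1.7]. For two sectorial matrices it is essentially Ponomarev's phase-gap bound [13, Theorem 5], and a related estimate occurs at the end of the proof in [7]. Our contribution is to show that this inequality and root continuity give the whole semi-stable network criterion.

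Three statements in [4] need care: the phase condition at a pole, the constant in the local gain condition, and the estimate $\rho\le\rho_2$. We specify the versions we prove as they arise. Appendix C gives counterexamples to the unqualified versions.

***Networks as feedback loops—*** We write the linearized network in the frequency domain as a negative feedback loop,
$$x=-T(s)L(s)\,x .$$
Both $T$ and $L$ are square, proper, rational matrices. Throughout, $T$ is *stable*, with no poles in $\Re s\ge0$, and $L$ is *semi-stable*, with no poles in $\Re s>0$. As in [5,7], the loop is stable if
$$F:=(I+LT)^{-1},\qquad TF,\qquad FL,\qquad TFL \tag{1}$$
are proper and stable.

Let $\Omega$ be a finite subset of the imaginary axis that contains the poles of $L$ on it. The contour $\Gamma_\varepsilon$ is the imaginary axis, including $\infty$, with semicircular detours of radius $\varepsilon$ to the right of the points of $\Omega$. Zeros of $L$ may be included in $\Omega$, but need not be. For real systems, conjugation symmetry reduces all conditions to $\Im s\ge0$.

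***Linear stability from a phase margin—*** Denote the numerical range by $W(M)=\{v^\dagger Mv:|v|=1\}$, its distance from the origin by $c(M)$, and the largest singular value by $\overline\sigma(M)$. The matrix $M$ is *sectorial* if $c(M)>0$, and *semi-sectorial* if $W(M)$ lies in a closed half-plane bounded by a line through $0$. The phases $\underline\phi(M)\le\overline\phi(M)$ delimit a smallest sector containing $W(M)$. A zero matrix imposes no phase restriction.

For sectorial $T$, semi-sectorial $L$, and a cutoff $\omega_c$ beyond all points of $\Omega$, the global conditions of [4] are
$$-\pi<\phi(T)+\phi(L)<\pi\qquad\text{for }|s|<\omega_c,\quad \phi\in\{\underline\phi,\overline\phi\}, \tag{2}$$
$$\overline\sigma(T)\,\overline\sigma(L)<1\qquad\text{for }|s|\ge\omega_c . \tag{3}$$
Following the appendix of [4], they are evaluated on $\Gamma_\varepsilon$ for small $\varepsilon$.

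We need only one consequence of (2). We say that the loop has *margin* $\delta\in(0,\pi]$ at $s$ if $T(s)$ is sectorial and
$$|\arg(ab)|\le\pi-\delta\qquad\text{for all }a\in W(T(s)),\ b\in W(L(s))\setminus\{0\}. \tag{4}$$
Arguments add under multiplication, so (2) gives the margin $\pi-\max_\phi|\phi(T)+\phi(L)|$.

At a pole, (2) makes sense only as a limit. We say that the loop has a *limiting margin* at $p\in\Omega$ if $T(p)$ is sectorial and a single $\delta>0$ is a margin along some sequence $s_j\to p$ with $\Re s_j\ge0$. If $p$ is not a pole, $s_j=p$ is allowed. At $p=0$, the conventions of [4] supply a limiting margin automatically (Appendix A). The requirement therefore matters only for undamped resonances of the coupling.

**Theorem 1.** *Let $T$ be stable and $L$ semi-stable. Suppose that, for all small $\varepsilon$, each point of $\Gamma_\varepsilon$ has a margin or satisfies $\overline\sigma(T)\overline\sigma(L)<1$. Then the matrices (1) are proper and have no poles in $\Re s\ge0$ outside $\Omega$. If there is also a limiting margin at each point of $\Omega$, the loop is stable.*

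*Proof. Step 1: the inequality.* Consider a point with margin $\delta$. Take $\tau\ge0$, a unit vector $y$, and $x=Ty$. Then
$$x^\dagger(I+\tau LT)y=\overline{y^\dagger Ty}+\tau\,x^\dagger Lx .$$
By (4), either the second term vanishes or the two terms enclose an angle of at most $\pi-\delta$. Projecting onto their bisector shows that the sum has modulus at least $c(T)\sin(\delta/2)$. Since $|x|\le\overline\sigma(T)$,
$$|(I+\tau LT)y|\ \ge\ \frac{c(T)}{\overline\sigma(T)}\,\sin\frac\delta2 . \tag{5}$$
At the other points of $\Gamma_\varepsilon$ we have $\overline\sigma(LT)<1$. Hence $I+\tau LT$ is invertible on all of $\Gamma_\varepsilon$ for $0\le\tau\le1$.

*Step 2: switching on the coupling.* Let $q$ be the monic least common denominator of the entries of $LT$, and consider the polynomial
$$\chi_\tau(s)=\det\big[q(s)\,(I+\tau L(s)T(s))\big],\qquad 0\le\tau\le1 .$$
Its leading coefficient is $\det(I+\tau L(\infty)T(\infty))\neq0$. Its degree is therefore constant, and its roots move continuously with $\tau$. At $\tau=0$ they are poles of $LT$, which lie strictly to the left of $\Gamma_\varepsilon$. By Step 1 they never meet $\Gamma_\varepsilon$, so they are still to its left at $\tau=1$. Letting $\varepsilon\to0$ shows that $I+LT$ is invertible at $\infty$ and at every $s\notin\Omega$ with $\Re s\ge0$. This proves the first claim.

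*Step 3: the points of $\Omega$.* Let $s_j\to p$ realize the limiting margin. Since $T$ is continuous and $c(T(p))>0$, inequality (5) with $\tau=1$ shows that $F(s_j)$ is bounded. The rational matrix $F$ thus has no pole at $p$. The sectorial matrix $T(p)$ is invertible, so $FL=(I-F)T^{-1}$ has no pole at $p$ either. Multiplying by $T$ gives the remaining two matrices in (1). ∎

***Laplacian coupling—*** Now let $T=\bigoplus_nT_n$ and
$$(Lx)_n=\sum_{m\sim n}M_{nm}(s)\,(x_n-x_m).$$
An edge $e=(n,m)$ contributes the block
$$W_e=\begin{bmatrix}M_{nm}&-M_{nm}\\-M_{mn}&M_{mn}\end{bmatrix}.$$
We assume that all $T_n$ are stable, that all $W_e$ are semi-stable, and that $\Omega$ contains their poles on the axis and lies in $|s|<\omega_c$.

The unweighted graph has degrees $d_n$, degree matrix $D^0$, Laplacian $L^0$, and normalized Laplacian $\hat L^0$. These matrices act componentwise on vector-valued states, and $\lambda_2$ denotes the second smallest eigenvalue of the scalar matrix.

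We use the splitting $L=U+S$ of [4], with $M_e^u=\frac12(M_{nm}+M_{mn})$ and $M_e^s=\frac12(M_{nm}-M_{mn})$. In terms of $v_e^\pm=v_n\pm v_m$, it reads
$$v^\dagger Uv=\sum_e(v_e^-)^\dagger M_e^u\,v_e^-,\qquad v^\dagger Sv=\sum_e(v_e^+)^\dagger M_e^s\,v_e^- . \tag{6}$$

***The undirected case—Margins from edge weights—*** For $M_{nm}=M_{mn}=M_e$ we have $L=U$, and we obtain the node- and edge-local criterion.

**Theorem 2.** *The undirected network is stable under the following conditions. For all small $\varepsilon$ and all $s\in\Gamma_\varepsilon$ with $|s|<\omega_c$:*

*(i) the $T_n$ are sectorial, and $\max_n\overline\phi(T_n)-\min_n\underline\phi(T_n)<\pi$;*

*(ii) the $M_e$ are semi-sectorial, and $\max_e\overline\phi(M_e)-\min_e\underline\phi(M_e)\le\pi$;*

*(iii) $\delta_0(s):=\pi-\max_{n,e,\phi}|\phi(T_n)+\phi(M_e)|>0$.*

*At each $p\in\Omega$, (i) holds and $\delta_0(s)$ does not tend to zero as $s\to p$ through points of the contours. On the rest of the axis, including $\infty$,*
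$$\lambda_{\max}(L^0)\,\overline\sigma(T_n)\,\overline\sigma(M_e)<1\qquad\text{for all }n,e. \tag{7}$$

*Proof.* A sector of opening at most $\pi$ is closed under addition. If its opening is less than $\pi$, nonzero terms cannot cancel. Thus, for $y\ne0$, the sum $y^\dagger Ty=\sum_ny_n^\dagger T_ny_n$ is nonzero and lies in the common sector of the nodes. By (6), $v^\dagger Lv$ lies in the common sector of the edges. Hence $\delta_0$ is a margin, and each $p\in\Omega$ has a limiting margin.

For unit vectors $u,v$, Cauchy–Schwarz and $\sum_e|v_e^-|^2=v^\dagger L^0v$ give
$$|u^\dagger Lv|\le\sum_e\overline\sigma(M_e)\,|u_e^-||v_e^-|\le\lambda_{\max}(L^0)\max_e\overline\sigma(M_e).$$
So (7) implies (3), and Theorem 1 applies. ∎

The constant in (7) is written $\overline\sigma(BB^\top)$ in [4]. It is correct with $B$ the signed incidence matrix, as in [5]. With the generalized incidence matrix of [4], $M_e$ must be replaced by $W_e$, as the appendix of that paper does. Condition (7) covers both forms, because $\lambda_{\max}(L^0)\le2d_{\max}$ and $\overline\sigma(W_e)=2\overline\sigma(M_e)$.

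***The directed case—Margins from Asymmetry Rayleigh Ratios—*** Directed couplings are studied on a fixed subspace $V$, which in [4] is $(\ker L)^\perp$. If $U$ is sectorial on $V$, the Asymmetry Rayleigh Ratio and its two coefficients are
$$R(v)=\frac{v^\dagger Sv}{v^\dagger Uv},\qquad \rho=\max_{0\ne v\in V}|R(v)|,\qquad \xi=\min_{0\ne v\in V}\Re R(v).$$
As observed in [4],
$$v^\dagger Lv=(1+R(v))\,v^\dagger Uv. \tag{8}$$
Thus $L$ is sectorial on $V$ exactly when $R$ omits the value $-1$, and either $\rho<1$ or $\xi>-1$ suffices. For $\rho<1$, the disk of radius $\rho$ about $1$ lies in $|\arg z|\le\arcsin\rho$. The phase sector of $L$ on $V$ then exceeds that of $U$ by at most $\arcsin\rho$ on either side.

To deduce stability, assume as in the appendix of [4] that $L$ vanishes on $V^\perp$ and that $T$ commutes with the orthogonal projection onto $V$. Let the columns of $Q$ be an orthonormal basis of $V$. Then $Q^\dagger x$ obeys a closed loop with transfers $Q^\dagger TQ$ and $Q^\dagger LQ$. *Stability on $V$* means stability of this loop.

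**Theorem 3.** *Suppose that $L$ vanishes on $V^\perp$ and $T$ commutes with the projection onto $V$. At the contour points with $|s|<\omega_c$, let $U$ be sectorial on $V$ with $\rho<1$. The network is stable on $V$ if the conditions of Theorem 2 hold with $M_e^u$ in place of $M_e$, with $\delta_0-\arcsin\rho$ in place of $\delta_0$, and with*
$$d_{\max}\,\overline\sigma(T_n)\,\overline\sigma(W_e)<1$$
*in place of (7).*

*Proof.* The preceding proof gives $T$ and $U$ the margin $\delta_0$. By (8), the restricted loop has margin $\delta_0-\arcsin\rho$. Write $v_e$ for the stacked vector $(v_n,v_m)$, so that $\sum_e|v_e|^2\le d_{\max}|v|^2$. For unit vectors $u,v$,
$$|u^\dagger Lv|\le\sum_e\overline\sigma(W_e)|u_e||v_e|\le d_{\max}\max_e\overline\sigma(W_e).$$
Restriction to $V$ does not increase gains, so Theorem 1 applies. ∎

It remains to estimate $\rho$ and $\xi$ from the edges. Fix an angle $\gamma$ and put
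$$\alpha_e=\overline\sigma(M_e^s),\qquad \beta_e=\tfrac12\lambda_{\min}\big(e^{-i\gamma}M_e^u+e^{i\gamma}(M_e^u)^\dagger\big),\qquad \Delta_n=\sum_{m\sim n}(M_{nm}-M_{mn}).$$
Call $v$ *synchronous* if all $v_n$ are equal. Such vectors lie in $\ker L$, so $(\ker L)^\perp$ is contained in $V_1:=\{v:\sum_nv_n=0\}$.

**Theorem 4.** *Let the graph be connected and all $\beta_e>0$. If $V$ contains no nonzero synchronous vector, then $U$ is sectorial on $V$ and*
$$\rho\le\frac{\alpha_{\max}}{\beta_{\min}}\sqrt{2\kappa-1},\qquad \kappa:=\max_{0\neq v\in V}\frac{v^\dagger D^0v}{v^\dagger L^0v}. \tag{9}$$
*If $V\subseteq V_1$, then $\kappa\le d_{\max}/\lambda_2(L^0)$ and*
$$\rho\le\rho_1:=\frac{\max_n\sum_{e\ni n}\alpha_e}{\beta_{\min}\lambda_2(L^0)}. \tag{10}$$
*If, in addition, all $M_{nm}$ are Hermitian and $\gamma=0$, then*
$$\xi\ge\xi_1:=\frac{\min_n\lambda_{\min}(\Delta_n)}{2\beta_{\min}\lambda_2(L^0)}. \tag{11}$$

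The proof is in Appendix B. The bounds (10) and (11), and the arguments for them, are those of [4], where (11) extends a result of Wu [14]. Bound (9) replaces the estimate of [4] by
$$\rho_2=\sqrt{\frac{\mu_{\max}\beta_{\max}}{\lambda_2(\hat L^0)\,\beta_{\min}^2}},\qquad \mu_e=\alpha_e^2\Big(\frac1{\tilde d_n}+\frac1{\tilde d_m}\Big),\qquad \tilde d_n=\frac1{d_n}\sum_{e\ni n}\beta_e .$$
Since $\tilde d_n\le\beta_{\max}$, we have $\mu_{\max}\beta_{\max}\ge2\alpha_{\max}^2$. Hence (9) implies $\rho\le\rho_2$ whenever $\kappa\le1/\lambda_2(\hat L^0)$, and it is then strictly smaller unless $S=0$.

By the variational characterization of $\lambda_2(\hat L^0)$, this condition on $\kappa$ holds on the subspace $\{\sum_nd_nv_n=0\}$. For regular graphs that subspace is $V_1$. For irregular graphs, $\rho\le\rho_2$ can fail on $V_1$ by an arbitrarily large factor (Appendix C).

***Discussion—*** The stability proof uses only inequality (5), the continuity of the roots of polynomials of fixed degree, and the divergence of a rational function at its poles. The network enters through sums of complex numbers in a sector, and directedness reduces the margin by at most $\arcsin\rho$.

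Because the margin is defined pointwise, no branch of the phase has to be followed along the contour. The rank of the coupling may change, and the nodes need not be sectorial where the gain condition is used. In Theorem 1, phase and gain conditions may also alternate freely along the frequency axis. We have not revisited the model-specific calculations of [4].

## Appendix A: Phase conventions at poles and on detours

***The origin:*** In [4], the phase centers $(\underline\phi+\overline\phi)/2$ vanish at zero frequency. They are taken at small real $s=\varepsilon$ when a detour is needed. The compact set $W(T(0))$ then lies in the open right half-plane. So there is a $\delta>0$ with $W(T(\varepsilon))\subset\{|\arg z|\le\pi/2-\delta\}$ for all small $\varepsilon$. Since $W(L(\varepsilon))$ lies in the closed right half-plane, $\delta$ is a limiting margin at $0$. Applied to $T_n$ and $M_e$, the same argument gives $\delta_0(\varepsilon)\ge\delta$ in Theorem 2.

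***The detours:*** This paragraph is not needed for Theorems 1–4. It covers the convention of [7], where (2) is imposed only on the axis. On the detours, one assumes instead that $T$ is sectorial, that $L$ is semi-sectorial, and that their phase centers vary continuously along $\Gamma_\varepsilon$. Given a limiting margin at $p\in\Omega$, we show that $LT$ has no negative eigenvalue on small detours about $p$. This is all that Step 2 requires there.

If $LTy=\lambda y$ with $y\ne0$ and $x=Ty$, then
$$\lambda=\frac{(y^\dagger Ty)(x^\dagger Lx)}{|y^\dagger Ty|^2}. \tag{A1}$$
A nonzero eigenvalue thus has an argument $\theta$ between $\underline\phi(T)+\underline\phi(L)$ and $\overline\phi(T)+\overline\phi(L)$. This interval has length less than $2\pi$ and a continuous midpoint. Hence $\theta$ is continuous along every continuous, nonvanishing eigenvalue branch. By (2), it lies in $(-\pi,\pi)$ at both ends of the detour.

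The eigenvalues of a matrix holomorphic near $p$ are convergent series in a fractional power of $z=s-p$ [15, Sec. II.1.2]. Apply this to $z^kLT$ with $k$ large. Each branch of $LT$ either vanishes identically or has a leading term $\lambda_0z^r$ with $\lambda_0\ne0$.

If $r\neq0$, then on $z=\varepsilon e^{i\psi}$ we have $d\theta/d\psi=\Re(z\lambda'/\lambda)\to r$ uniformly as $\varepsilon\to0$. So $\theta$ is monotone and stays in $(-\pi,\pi)$. If $r=0$, then (A1) and the limiting margin give $|\arg\lambda_0|\le\pi-\delta$, so $\lambda$ is not negative near $p$.

## Appendix B: Estimates for the asymmetry coefficients

Take a unit vector $v\in V$ and put $E=\sum_e|v_e^-|^2=v^\dagger L^0v$. The graph is connected and $v$ is not synchronous, so $E>0$. From (6),
$$|v^\dagger Uv|\ge\Re\big(e^{-i\gamma}v^\dagger Uv\big)\ge\beta_{\min}E,\qquad |v^\dagger Sv|\le\sum_e\alpha_e|v_e^+||v_e^-|. \tag{B1}$$
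In particular, $U$ is sectorial on $V$. We also use the parallelogram law,
$$|v_e^+|^2+|v_e^-|^2=2|v_n|^2+2|v_m|^2. \tag{B2}$$

***Bound (9):*** Summing (B2) over the edges gives $\sum_e|v_e^+|^2=2v^\dagger D^0v-E\le(2\kappa-1)E$. By Cauchy–Schwarz, $|v^\dagger Sv|\le\alpha_{\max}\sqrt{2\kappa-1}\,E$. Dividing by $\beta_{\min}E$ gives (9).

***Bound (10):*** On $V_1$ we have $E\ge\lambda_2(L^0)$, which also gives $\kappa\le d_{\max}/\lambda_2(L^0)$. By (B2), $|v_e^+||v_e^-|\le|v_n|^2+|v_m|^2$. Hence $|v^\dagger Sv|\le\max_n\sum_{e\ni n}\alpha_e$, and (10) follows from (B1).

***Bound (11):*** For Hermitian weights, the cross terms of $v^\dagger Sv$ in (6) are purely imaginary. Therefore
$$\Re(v^\dagger Sv)=\sum_{e=(n,m)}\big(v_n^\dagger M_e^sv_n-v_m^\dagger M_e^sv_m\big)=\tfrac12\sum_nv_n^\dagger\Delta_nv_n\ge\tfrac12\min_n\lambda_{\min}(\Delta_n).$$
The last quantity is nonpositive because $\sum_n\Delta_n=0$. Dividing by $v^\dagger Uv\ge\beta_{\min}\lambda_2(L^0)$ gives (11). ∎

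## Appendix C: Calculations for the counterexamples

***The limiting margin cannot be dropped:*** Define
$$t(s)=\frac{s^2+s+1}{s^3+2s^2+s+1},\qquad\text{so that}\qquad \frac1{t(s)}=s+\frac{s^2+1}{s^2+s+1}.$$
On the axis, the last fraction has real part $(1-\omega^2)^2/[(1-\omega^2)^2+\omega^2]$. It is bounded and holomorphic in the right half-plane, so its real part is nonnegative there. Hence $t$ is stable, and $\Re t>0$ on $\Re s\ge0$ except at $s=\pm i$, where $t=\mp i$.

Join two nodes with $T_n=tI_2$ by one undirected edge with
$$M_e=\tfrac12\operatorname{diag}\Big(\frac{s}{s^2+1},\ t(s)\Big),\qquad \Omega=\{0,\pm i\}.$$
The nodes are sectorial at every finite frequency. At all finite points of $\Gamma_\varepsilon$, the weight has full rank, $|\phi(M_e)|\le\pi/2$, and $|\phi(T_n)|<\pi/2$. So (i)–(iii) hold on every contour, and (7) holds for large $\omega_c$. On the mode $x_1=-x_2$, however, $F$ has the entry $1/(1+t^2)$, with poles at $\pm i$. Only the first conclusion of Theorem 1 survives.

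***The gain constant:*** For the generalized incidence matrix of [4], $\overline\sigma(BB^\top)=d_{\max}$. This constant cannot replace $\lambda_{\max}(L^0)$ in (7). Take two nodes with $T_n=6/(1+s)^3$, one edge with $M_e=1$, and $\omega_c=\sqrt3$. The phase condition holds below $\omega_c$, and $d_{\max}|T_n||M_e|\le3/4$ from $\omega_c$ on. Yet the difference mode satisfies $(1+s)^3+12=0$, which has roots with real part $12^{1/3}/2-1>0$.

***The estimate $\rho_2$:*** Take the complete bipartite graph with sides $\mathcal A$ and $\mathcal B$ of size $k\ge3$, and attach one leaf to every vertex. Orient the edges from $\mathcal A$ to $\mathcal B$ and towards the leaves. Set $M_e^u=1$ and $M_e^s=1/3$ on all edges.

The kernels of $L$, $U$, and $S$ all consist of the constant vectors, as [4] requires. For $L$ and $U$, this follows from connectedness and positivity of the weights. If $Sv=0$, each leaf agrees with its neighbor, and each value on one side equals the mean over the other side, so $v$ is constant.

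The eigenvalues of $I-\hat L^0$ are the roots $\nu$ of $(k+1)\nu^2-a\nu-1=0$, where $a\in\{k,0,-k\}$ is an adjacency eigenvalue of the bipartite graph. Hence $\lambda_2(\hat L^0)=1-(k+1)^{-1/2}\ge1/2$. With $\beta_e=1$ and $\mu_e=2/9$, this gives $\rho_2\le2/3$.

Let $v$ equal $1-\eta$ on $\mathcal A$ and $1+\eta$ on $\mathcal B$, and give each leaf the value of its neighbor minus $2$. Then $v\in V_1$, and (6) yields
$$v^\dagger Uv=4k^2\eta^2+8k,\qquad v^\dagger Sv=-\tfrac43k^2\eta .$$
For $\eta=\sqrt{2/k}$ we obtain $R(v)=-\sqrt{k/72}$, so $\rho/\rho_2\to\infty$ as $k\to\infty$. At $k=72$ we have $R(v)=-1$, and $L$ is not sectorial on $V_1$ although $\rho_2<1$.
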